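\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Worst-Case Coverage Errors\\ for Graph-Localized Conformal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction (CP) with a kernel-localized threshold has pathwise $O(N^{-1/2})$ coverage guarantees, but an upper bound does not say which errors can occur. We determine the worst case of the GLocalCP update of \citet{xu2026} over all query streams in the unit ball. For the RBF kernel of bandwidth $h$, we find the exact leading constants of its marginal and local errors as $N\to\infty$. The factor $e^{2/h^2}$ in the local guarantee is attained. At the published hyperparameters, that guarantee can be improved asymptotically by a factor of $3.16$ and no more. We then treat any continuous, normalized, nonnegative, nonconstant kernel, with step size at most $1/24$ of the score range. For \emph{every} bounded weight function, the worst-case weighted error equals a $K$-functional up to constant factors. In fixed dimension, such an RBF update keeps the rate $N^{-1/2}$ under an RBF audit exactly when the audit bandwidth exceeds $h/\sqrt2$. Under a Laplace audit its rate is $\log\log N/\log N$. Finally, no finite set of random Fourier features makes the worst-case local gap vanish. All lower bounds concern this update, on streams that may depend on the horizon and on the features.
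\end{abstract}

\section{Introduction}

Online CP adjusts a threshold after each revealed label and thereby controls long-run miscoverage on arbitrary streams \citep{gibbs2021}. On an evolving graph one also wants errors to be spread evenly over node or edge representations. GLocalCP \citep{xu2026} does this by adding a kernel correction to the global threshold. Its marginal error after $N$ queries is $O(N^{-1/2})$. Its kernel-local error is $O(k_{\min}^{-1}N^{-1/2})$, where $k_{\min}$ is the smallest kernel value.

These guarantees seem to leave much room. A global threshold alone has marginal error $O(1/N)$. The factor $1/k_{\min}$ is about $3000$ at the published bandwidth, and it comes from allowing a large error at an anchor that is far from all queries. The local guarantee is also stated only for the kernel used in the update. It says nothing about finer neighborhoods, and its authors leave open whether it survives the random features in their implementation.

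We settle these questions by describing which states a stream can drive the update to. Making the state large is easy: one queries where the threshold is at the edge of the score range. That gives no control over the state's direction, so it does not show that any fixed neighborhood is badly covered. We control the direction by first reducing a target state to nearly zero and then playing the reduction backwards.

Our contributions are threefold.
\begin{itemize}
\item For the RBF kernel and every step size, we obtain the exact asymptotic constants in both guarantees of \citet{xu2026}. The loss of the $1/N$ marginal rate and the factor $1/k_{\min}$ both belong to the algorithm.
\item For nonnegative, nonconstant kernels and small steps, we give matching finite-horizon bounds for every bounded weight. The rate $N^{-1/2}$ holds precisely for weights in the function space of the update. For the RBF kernel in fixed dimension, this locates the resolution limit at $h/\sqrt2$.
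\item For a finite feature map, we identify the exact linear growth of the worst-case error under every continuous weight. A small RBF-local gap $\gamma$ needs $\Omega(d\gamma^{-2+\delta})$ features in dimension $d\ge\gamma^{-\delta}$, for any fixed $\delta\in(0,1)$.
\end{itemize}

\section{Problem Formulation and Preliminaries}

Let $\cZ$ be the closed unit ball of $\R^d$. A \emph{stream} is a sequence of query representations $z_n\in\cZ$ and scaled nonconformity scores $S_n\in[0,B]$. In \citet{xu2026}, $B=1/\gamma_r$, where $\gamma_r$ is the floor of the uncertainty scale. Throughout, $k$ is a continuous positive semidefinite kernel with $k(z,z)=1$, and $k_{\min}:=\min_{z,z'}k(z,z')$. The RBF kernel is $k_h(z,z'):=\exp(-\|z-z'\|_2^2/2h^2)$.

\subsection{The GLocalCP update}

Fix a target level $\alpha\in(0,1)$, a step size $\eta>0$, and initial values $q_1\in[0,B]$ and $g_1=0$. Round $n$ is a \emph{miss} if $S_n>q_n+g_n(z_n)$ and a \emph{cover} otherwise. With $\epsilon_n:=\mathbb I\{\text{miss}\}-\alpha$, the update is
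\begin{equation}
q_{n+1}=q_n+\eta\epsilon_n,\qquad g_{n+1}=g_n+\eta\epsilon_nk(\cdot,z_n).
\label{eq:update}
\end{equation}
Let $\cH$ be the reproducing kernel Hilbert space (RKHS) of $1+k$, with norm $\|\cdot\|$. Its feature map $\Phi(z):=1+k(\cdot,z)$ has $\|\Phi(z)\|^2=2$. We write
\[
H_n:=\sum_{i<n}\epsilon_i\Phi(z_i),\qquad b:=B/\eta,\qquad v:=\alpha(1-\alpha),\qquad R_N:=\sqrt{2v(b+1)N}.
\]
The threshold function is then $q_1+\eta H_n$.

{\bf Objectives.} For a bounded weight $w:\cZ\to\R$ and a positive \emph{audit kernel} $k'$, we seek
\[
W_N(w):=\sup_{\rm streams}\Big|\sum_{n=1}^N\epsilon_nw(z_n)\Big|,\qquad
\Gamma_N(k'):=\sup_{\rm streams}\ \sup_{z\in\cZ}\frac{\big|\sum_{n=1}^N\epsilon_nk'(z,z_n)\big|}{\sum_{n=1}^Nk'(z,z_n)}.
\]
Thus $W_N(1)/N$ is the worst marginal error and $\Gamma_N(k)$ is the worst graph-local gap. For $q_1=0$ and $k_{\min}>0$, Theorems 3.1 and 4.1 of \citet{xu2026} give
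\begin{equation}
\frac{W_N(1)}N\le\frac{C_0}{\sqrt N},\qquad
\Gamma_N(k)\le\frac{C_0}{k_{\min}\sqrt N},\qquad
C_0:=\sqrt{2(1-\alpha)b+2\max\{\alpha,1-\alpha\}^2}.
\label{eq:source}
\end{equation}

Our streams need only the scores $0$ and $B$, and every such stream comes from an inductive graph. Give node $n$ the feature $z_n$ and arbitrary edges. Let the encoder return the node's own feature, and let a two-class head output $(1,0)$ on every dropout pass. The mutual information is zero, so the uncertainty scale is $\gamma_r$. With the score $1-p_y$, the two labels then have scaled scores $0$ and $B$. Since \eqref{eq:update} is deterministic, each construction below yields a fixed sequence.

\paragraph{Existing bounds for constant-step updates.}
\citet{ramalingam2025} and \citet{angelopoulos2025} bound the iterates of multi-group online CP by $O(\sqrt N)$. The former also give the closest earlier lower bound: an $\Omega(\sqrt N)$ example with a single real-valued group weight. That example needs features of varying length, whereas $\|\Phi\|$ is constant here. The orthogonal adversary of \citet{spencer1977} forces a Hilbert norm of order $\sqrt N$, but the weight that detects the error then depends on the stream. Neither argument determines $W_N(w)$ for a prescribed $w$. Appendix~\ref{app:related} discusses other work.

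\section{Exact Constants for Marginal and Graph-Localized Calibration}

\subsection{Attainable states}

Every stream obeys two constraints (Lemma~\ref{lem:energy}). The norm of $H_{N+1}$ is at most $R_N+O(1)$, and $H_{N+1}$ is $O(1)$ at some point of $\cZ$. For smooth kernels these are asymptotically the only constraints. Let $\cH_U$ be the closed span of $\{\Phi(z):z\in U\}$.

\begin{theorem}[Attainable states]\label{thm:states}
Suppose $\Phi$ is continuously differentiable in the interior of $\cZ$. Let $U\subset\cZ$ be convex and open in $\R^d$. Let $u\in\cH_U$ satisfy $\|u\|\le1$ and $u(z_0)=0$ for some $z_0\in U$. Then there are streams, one for each length $N$, with all queries in $U$ and
\[
\|H_{N+1}/R_N-u\|\longrightarrow0.
\]
Consequently, for every $w\in\cH$,
\begin{equation}
\lim_{N\to\infty}\frac{W_N(w)}{R_N}=\Big(\|w\|^2-\tfrac12\min_{z\in\cZ}w(z)^2\Big)^{1/2}.
\label{eq:sharp}
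\end{equation}
\end{theorem}

The smoothness condition holds when $k$ is twice continuously differentiable. It covers the RBF kernel and the Mat\'ern kernels with $\nu>1$. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The RBF kernel}

For the RBF kernel, analyticity gives $\cH_U=\cH$ however small $U$ is. Queries confined to a tiny region can therefore build up an error of order $\sqrt N$ at the opposite side of the ball, where the kernel mass is smallest.

\begin{theorem}[Exact worst-case calibration]\label{thm:rbf}
Let $k=k_h$, so that $k_{\min}=e^{-2/h^2}$. For all fixed $d,h,\alpha,\eta,B$ and $q_1$,
\[
\frac{W_N(1)}N=(1+o(1))\sqrt{\frac{v(b+1)}N},\qquad
\Gamma_N(k_h)=(1+o(1))\,\frac{\sqrt{v(b+1)(2-k_{\min}^2)}}{k_{\min}\sqrt N}.
\]
\end{theorem}

Table~\ref{tab:constants} compares these limits with \eqref{eq:source}. We claim no rate for the $o(1)$ term. A gap cannot exceed one, so the local constant in the table cannot be reached before $N\approx8\times10^7$. The theorem limits what a pathwise analysis can prove, and it is consistent with the small gaps reported on benchmarks.

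\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Coefficient of $N^{-1/2}$ & Bound \eqref{eq:source} & Exact limit & Ratio\\
\midrule
Marginal error & $9.57$ & $2.14$ & $4.47$\\
Graph-local gap & $9.57\,e^{8}$ & $3.03\,e^{8}$ & $3.16$\\
\bottomrule
\end{tabular}
\caption{Constants at the published settings $\alpha=0.1$, $\eta=0.05$, $\gamma_r=0.4$, $h=0.5$.}
\label{tab:constants}
\end{table}

\section{Beyond the Kernel's Own Weights: A Two-Sided Law}

An auditor may use a weight outside $\cH$. Splitting it into a part in $\cH$ and a uniformly small remainder leads to the $K$-functional \citep{bergh1976}
\[
K_N(w):=\inf_{f\in\cH}\big\{vN\|w-f\|_\infty+R_N\|f\|\big\}.
\]
This split gives an upper bound at once. The next theorem shows that it loses only a constant factor, for each individual weight and without smoothness of $k$.

\begin{theorem}[Worst-case error for every weight]\label{thm:K}
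Suppose $0\le k_{\min}\le\kappa_0<1$ and $\eta\le B/24$. There are $c,C>0$, depending only on $\kappa_0$, such that for every bounded $w$ and every $N\ge Cb/v$,
\[
c\,K_N(w)\le W_N(w)\le6K_N(w).
\]
\end{theorem}

The published step size is $B/50$, so it meets the condition. We have not optimized $c$ or $C$.

\begin{corollary}[Which weights are calibrated]\label{cor:sat}
Under the conditions of Theorem~\ref{thm:K}, let $w\ne0$ be bounded. If $w\in\cH$, then $W_N(w)=\Theta(\sqrt N)$. If $w\notin\cH$, then $W_N(w)/\sqrt N\to\infty$. Moreover, $W_N(w)=o(N)$ if and only if $w$ is a uniform limit of functions in $\cH$.
\end{corollary}

In particular, no nonzero weight enjoys a rate faster than $N^{-1/2}$.

\section{Consequences for Resolution and Random Features}

We apply this viewpoint to two questions. {\bf Q1.} How much finer than its own kernel can the update calibrate? {\bf Q2.} Does the local guarantee survive a finite feature map?

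\subsection{Resolution}

\begin{theorem}[Resolution of the RBF update]\label{thm:res}
Let $k=k_h$ and $\eta\le B/24$. Fix $a>0$ and all parameters other than $N$, and put $L_N:=\log N/\log\log N$.
\begin{enumerate}
\item[(i)] If $a>h/\sqrt2$, then $\Gamma_N(k_a)=\Theta(N^{-1/2})$. If $a=h/\sqrt2$, then $\sqrt N\,\Gamma_N(k_a)\to\infty$. If $a<h/\sqrt2$, then
\[
\Gamma_N(k_a)=N^{-1/2}\big(h^2/a^2-1\big)^{(1/2+o(1))L_N}.
\]
\item[(ii)] For the Laplace audit $k'(z,z')=e^{-\|z-z'\|_2/a}$, we have $\Gamma_N(k')=\Theta(1/L_N)$.
\end{enumerate}
\end{theorem}

A narrower RBF audit thus costs only $N^{o(1)}$. A Laplace audit of any width destroys the polynomial rate. The Laplace kernel is the Mat\'ern kernel with $\nu=1/2$, so the two kernel families of \citet{xu2026} are not interchangeable as audits.

\subsection{Finite feature maps}

Let the update use $k(z,z')=\phi(z)^\top\phi(z')$, where $\phi:\cZ\to\R^D$ is continuous and $\|\phi(z)\|_2=1$. Every draw of the random Fourier features in \citet{xu2026} has this form. Now $\cH=\operatorname{span}\{1,\phi_1,\dots,\phi_D\}$.

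\begin{theorem}[Error floor of finite features]\label{thm:features}
For every such $\phi$, every $\eta>0$ and every continuous $w$,
\begin{equation}
W_N(w)=2vN\min_{f\in\cH}\|w-f\|_\infty+O(\sqrt N),
\label{eq:floor}
\end{equation}
where the implied constant does not depend on $N$. Hence $\liminf_N\Gamma_N(k_h)>0$ for every finite $D$. Further, for each $\delta\in(0,1)$ there are $c,\gamma_0>0$, depending only on $\delta,h,\alpha$, such that
\[
0<\gamma\le\gamma_0,\quad d\ge\gamma^{-\delta},\quad\liminf_N\Gamma_N(k_h)\le\gamma
\qquad\Longrightarrow\qquad D\ge c\,d\,\gamma^{-2+\delta}.
\]
\end{theorem}

So the exact-kernel guarantee does not transfer to finite $D$. Conversely, for fixed $h$, $O(d\gamma^{-2}\log(d/\gamma))$ random features approximate $k_h$ uniformly within $\gamma e^{-2/h^2}$ with constant probability \citep{rahimi2007}. This gives $\limsup_N\Gamma_N(k_h)\le\gamma$. In the stated regime, other features can save at most a factor $O(\gamma^{-\delta}\log(d/\gamma))$.

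\section{Conclusion}

For the RBF kernel, the two GLocalCP guarantees have the right rate and the right dependence on $k_{\min}$, and Theorem~\ref{thm:rbf} gives their best asymptotic constants. For small steps, approximation by the update's function space decides the error under every other weight. These results do not bound what a different algorithm can achieve. The horizon at which the exact constants set in, and their values for nonsmooth kernels, remain open.

\section*{Reproducibility Statement}
The paper contains no experiments. Table~\ref{tab:constants} evaluates \eqref{eq:source} and Theorem~\ref{thm:rbf}.

\section*{AI Use Statement}
An AI system produced the results, proofs and text.

\appendix
\begin{center}{\Large\bf Supplementary File}\end{center}

\section{Related Work}\label{app:related}

\paragraph{Localized and online calibration.}
Coverage under a class of weights was developed by \citet{gibbs2023}. \citet{zecchin2024} learn a constant plus an RKHS function online, with shrinkage and decaying steps. \citet{lai2026} localize the calibration distribution instead. \citet{lee2026} relate gradient equilibrium to approachability. For probability forecasts, \citet{vovk2007} gives RKHS calibration bounds and shows their optimality in Hilbert norm. Recent lower bounds address multicalibration \citep{collina2026}, training-conditional regret \citep{liang2026}, and the cost of enforcing marginal coverage \citep{gui2026}. Those bounds apply to broad classes of algorithms. We fix one update and determine its error weight by weight.

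\paragraph{Borrowed techniques.}
Lemma~\ref{lem:energy} turns the potential inequality of \citet{xu2026} into an identity. Slowly varying projections give the parallel transport of \citet{kato1950}, and the greedy expansion that we reverse is matching pursuit \citep{mallat1993}. Lemma~\ref{lem:words}(i) is a greedy rearrangement in the style of the Steinitz lemma. The membership threshold $h/\sqrt2$ for Gaussians appears in \citet{minh2010}, and logarithmic approximation rates for Gaussian spaces in \citet{smale2003}. Our addition there is the converse, that poor approximation forces coverage error. The rank argument for Theorem~\ref{thm:features} adapts \citet{alon2009}. Jackson's and Bernstein's theorems and Kolmogorov's criterion are in \citet{devore1993}.

\section{Proofs}\label{app:proofs}

\subsection{Proof Setup and Auxiliary Results}

Put $\theta:=q_1/\eta\in[0,b]$ and $\tau_n:=\theta+H_n$, the threshold in units of $\eta$. A miss at $z$ can be produced exactly when $\tau_n(z)<b$, using $S_n=B$. A cover can be produced exactly when $\tau_n(z)\ge0$, using $S_n=0$. We call such outcomes \emph{legal}. The \emph{slack} $\ell_n\ge0$ is $b-\tau_n(z_n)$ for a miss and $\tau_n(z_n)$ for a cover. Define
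\[
\Lambda_N:=2\sum_{n\le N}|\epsilon_n|\ell_n,\qquad A_N:=\sum_{n\le N}\epsilon_n,\qquad I:=[-2,b+2].
\]
We call $\Lambda_N$ the \emph{waste}. For $f\in\cH$ we have $\sum_{n\le N}\epsilon_nf(z_n)=\ip f{H_{N+1}}$. Since $\|1\|\le1$, it follows that $|A_N|\le\|H_{N+1}\|$. Let $P_zf:=f-\frac12f(z)\Phi(z)$ be the orthogonal projection onto the functions vanishing at $z$. Then $\|P_zf\|^2=\|f\|^2-\frac12f(z)^2$.

\begin{lemma}[Energy identity and padding]\label{lem:energy}
Let $c_0:=(1-\alpha)b-\theta+1-2\alpha$. Every stream satisfies the following.
\begin{enumerate}
\item[(i)] $\sum_{n\le N}|\epsilon_n|=2vN+(1-2\alpha)A_N$, and
\begin{equation}
\|H_{N+1}\|^2=2v(b+1)N+2c_0A_N-\Lambda_N.
\label{eq:energy}
\end{equation}
In particular, $\|H_{N+1}\|\le R_N+2(b+1)$.
\item[(ii)] At every time, $\tau_n(z)\in I$ for some $z\in\cZ$.
\item[(iii)] If $\tau_n(z)\in I$, then any number of further queries at $z$ have $|\sum\epsilon_i|\le b/2+2$.
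\end{enumerate}
\end{lemma}

For the exact constants, fix $U$ as in Theorem~\ref{thm:states}. Let $\cS$ be the set of pairs $(u,L)\in\cH_U\times[0,\infty)$ for which there are finite streams in $U$, indexed by $R\to\infty$, with final state $Ru+o(R)$ and waste at most $(L+o(1))R^2$. Their lengths are unrestricted. The set $\cS$ contains $(0,0)$, and a diagonal argument shows that it is closed.

\begin{lemma}[Two moves]\label{lem:moves}
Assume the smoothness in Theorem~\ref{thm:states}. Let $(u,L)\in\cS$ and $z\in U$.
\begin{enumerate}
\item[(i)] $(P_zu,\,L+\frac12u(z)^2)\in\cS$, by streams that end with $\tau(z)\in I$.
\item[(ii)] If $u(z)=0$ and $\psi=\partial_e\Phi(z)$ for some $e\in\R^d$, then $(u+\psi,\,L+2|\ip u\psi|)\in\cS$.
\end{enumerate}
\end{lemma}

For the two-sided law, a \emph{letter} is a pair $(x,\epsilon)\in\cZ\times\{1-\alpha,-\alpha\}$. For a finite multiset $\mu$ of letters, write
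\[
|\mu|:=\sum|\epsilon_i|,\qquad\Phi\mu:=\sum\epsilon_i\Phi(x_i),\qquad\mu(w):=\sum\epsilon_iw(x_i).
\]
We use the same notation for finitely supported signed measures. In both cases,
\begin{equation}
|\mu(w)|\le|\mu|\,\|w-f\|_\infty+\|\Phi\mu\|\,\|f\|\qquad(f\in\cH).
\label{eq:weak}
\end{equation}
A multiset is \emph{$\sigma$-playable} if it can be ordered so that $\operatorname{sign}(\epsilon_i)\sum_{j<i}\epsilon_j\Phi(x_j)(x_i)\le\sigma$ for all $i$.

\begin{lemma}[Reordering and time reversal]\label{lem:words}\leavevmode
\begin{enumerate}
\item[(i)] A multiset $\mu$ with $\|\Phi\mu\|_\infty\le\sigma$ is $\sigma$-playable.
\item[(ii)] Let $\lambda>1$, and let $T\in\cH$ have $\min_z|T(z)|\le\lambda$. Then some $2\lambda$-playable multiset $\nu$ has $\|T-\Phi\nu\|_\infty\le\lambda$ and $|\nu|\le\|T\|^2/(2\lambda-2)$.
\item[(iii)] Suppose $k\ge0$ and $b\ge24$. If $\mu$ is $(b/4)$-playable and $|\mu|+b/3\le vN$, then $|\mu(w)|\le W_N(w)+b\|w\|_\infty$.
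\end{enumerate}
\end{lemma}

We also use the known description of the RKHS $\cH_{k_h}$ on $\cZ$ \citep{steinwart2006,minh2010}. Its elements are $g(x)=e^{-\|x\|_2^2/2h^2}F(x)$, where $F=\sum_\beta c_\beta x^\beta$ is entire and
\begin{equation}
\|g\|_{\cH_{k_h}}^2=\|F\|_*^2:=\sum_\beta c_\beta^2\,\beta!\,h^{2|\beta|}
=(\pi h^2)^{-d}\int_{\mathbb C^d}|F(\xi)|^2e^{-\|\xi\|_2^2/h^2}d\xi<\infty.
\label{eq:fock}
\end{equation}
By Cauchy--Schwarz, the homogeneous part of degree $n$ satisfies
\begin{equation}
\sup_{\cZ}|F_n|\le\|F_n\|_*\,h^{-n}/\sqrt{n!}.
\label{eq:homog}
\end{equation}
The functions $e_n(x):=e^{-\|x\|_2^2/2h^2}x_1^n/(h^n\sqrt{n!})$ are orthonormal, and the other monomial basis functions vanish on the first axis. On that axis,
\begin{equation}
1=\sum_{j\ge0}a_je_{2j},\qquad k_{h/\sqrt2}(0,\cdot)=\sum_{j\ge0}(-1)^ja_je_{2j},\qquad a_j^2:=\binom{2j}j4^{-j}\le1.
\label{eq:axis}
\end{equation}
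Since $a_j^2\sim(\pi j)^{-1/2}$, nonzero constants are not in $\cH_{k_h}$. Hence, for $k=k_h$, the norm of $\cH$ is $\|q+g\|^2=q^2+\|g\|_{\cH_{k_h}}^2$.

\subsection{Proof of the Energy Identity}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
(i) Both values of $\epsilon$ satisfy
\[
|\epsilon|=2v+(1-2\alpha)\epsilon,\qquad\epsilon^2=v+(1-2\alpha)\epsilon,\qquad\epsilon^+:=\max\{\epsilon,0\}=v+(1-\alpha)\epsilon.
\]
Also $\epsilon_n\tau_n(z_n)=b\epsilon_n^+-|\epsilon_n|\ell_n$. Therefore
\[
\|H_{n+1}\|^2-\|H_n\|^2=2\epsilon_n(\tau_n(z_n)-\theta)+2\epsilon_n^2=2v(b+1)+2c_0\epsilon_n-2|\epsilon_n|\ell_n.
\]
Summing gives \eqref{eq:energy}. Since $|c_0|\le b+1$, the number $x=\|H_{N+1}\|$ obeys $x^2\le R_N^2+2(b+1)x$, which gives the norm bound.

(ii) We claim that $\min\tau_n\le b+2$ and $\max\tau_n\ge-2$. This holds initially. A miss leaves $\tau$ below $b+2$ at the queried point and lowers it nowhere, because $1+k\ge0$. A cover is symmetric. Continuity of $\tau_n$ and connectedness of $\cZ$ now give (ii).

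(iii) Each query changes $\tau(z)$ by $2\epsilon_i$. It can rise only from below $b$ and fall only from $0$ or above. So it stays in $I$, which has length $b+4$.
\end{proof}

\subsection{Proof of the Two Moves}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
(i) Query $z$ until $\tau(z)\in I$. Outside $I$ the outcome is forced, and it moves $\tau(z)$ towards $I$ by $2\alpha$ or $2(1-\alpha)$. This takes $O(R)$ rounds and turns the state $H$ into $H'=P_zH+O(1)$. By \eqref{eq:energy}, the added waste is
\[
\|H\|^2-\|H'\|^2+O(R)=\big(\tfrac12u(z)^2+o(1)\big)R^2.
\]

(ii) By (i) we may start with $\tau(z)\in I$. Fix $M>0$. In each round, choose a miss if $\tau(z)<b/2$ and a cover otherwise. The chosen outcome $\epsilon$ is legal at $z$. We play it at
\[
x=z+\operatorname{sign}(\epsilon)\,s\,e,\qquad0\le s\le M/R,
\]
which lies in $U$ for large $R$. If the outcome is legal at $s=M/R$, take that value and call the round \emph{long}. Otherwise, by the intermediate value theorem, take an $s$ at which it is legal with slack at most $1/R$. Let $p$ be the running sum of $|\epsilon|s$. Stop when $p\ge R$, so that $p\le R+1$ throughout.

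We first track the state. A miss raises $\tau(z)$ by an amount in $[0,2]$, and a cover lowers it by such an amount. Hence $\tau(z)$ stays in $I$. By differentiability, uniformly over rounds as $R\to\infty$,
\[
\epsilon\Phi(x)=\epsilon\Phi(z)+|\epsilon|s\,(\psi+o(1)).
\]
The state is therefore $Ru+p\psi+t\Phi(z)+o(R)$ for some scalar $t$. We have $u(z)=0$, and $\psi(z)=\ip\psi{\Phi(z)}=0$ because $\|\Phi\|$ is constant. Evaluating the state at $z$ gives $t=o(R)$. Thus
\begin{equation}
H=Ru+p\psi+o(R)
\label{eq:track}
\end{equation}
uniformly until the process stops.

Next we bound the waste. By \eqref{eq:track}, $\ip H\psi\ge-R(|\ip u\psi|+o(1))$. The slack at $z$ is at most $b+2$, so the slack at $x$ is at most
\[
b+2-s\big(\ip H\psi+o(R)\big)\le b+2+sR\big(|\ip u\psi|+o(1)\big).
\]
The long rounds have $\sum|\epsilon|s\le R+1$ and $\sum|\epsilon|\le R(R+1)/M$. Their total waste is thus at most
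\[
\big(2(b+2)/M+2|\ip u\psi|+o(1)\big)R^2.
\]
Every other round wastes at most $2/R$. By \eqref{eq:energy} and \eqref{eq:track}, the current length $n$ always satisfies $2v(b+1)n\le O(R^2)+2n/R$. So the process stops after $O(R^2)$ rounds, and the other rounds waste $O(R)$ in total. The final state is $R(u+\psi)+o(R)$. Let $M\to\infty$ and use that $\cS$ is closed.
\end{proof}

\subsection{Proof of the Exact Constants}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
Let $E_z:=\{f\in\cH_U:f(z)=0\}$. We show that $(u,0)\in\cS$ for every $u\in E_{z_0}$.

\emph{Step 1: moving a zero wastes nothing.} For $z\in U$, put $z(s):=z_0+s(z-z_0)$ and $\varphi(s):=\Phi(z(s))/\sqrt2$ for $s\in[0,1]$. Consider the linear equation
\begin{equation}
\dot f_s=-\ip{f_s}{\dot\varphi(s)}\,\varphi(s)
\label{eq:ode}
\end{equation}
in $\cH_U$. Along it, $\ip{f_s}{\varphi(s)}$ is constant. If $f_0\in E_{z_0}$, then $f_s\in E_{z(s)}$, so $\|f_s\|$ is constant too. The equation can be solved backwards. Hence $T_z:f_0\mapsto f_1$ is a linear isometry from $E_{z_0}$ onto $E_z$. Uniformly in $s$,
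\[
P_{z(s+\Delta)}f_s=f_s-\ip{f_s}{\varphi(s+\Delta)-\varphi(s)}\,\varphi(s+\Delta)=f_{s+\Delta}+o(\Delta).
\]
Projections are contractions, so the product of the projections along a mesh of width $\Delta$ sends $f_0$ to $T_zf_0+o(1)$ as $\Delta\to0$. Each projection acts on a function of bounded norm that vanishes at the previous mesh point. By Lemma~\ref{lem:moves}(i), it adds $O(\Delta^2)$ to $L$, and the total is $O(\Delta)$. As $\cS$ is closed, $(f_0,L)\in\cS$ implies $(T_zf_0,L)\in\cS$. The same holds for $T_z^{-1}$ on $E_z$.

\emph{Step 2: a dictionary with dense span.} Let
\[
\mathcal D:=\{T_z^{-1}\partial_e\Phi(z):z\in U,\ e\in\R^d\}\subset E_{z_0}.
\]
This set is closed under scalar multiples. Applying $T_z$, then Lemma~\ref{lem:moves}(ii), then $T_z^{-1}$ gives
\begin{equation}
f\in E_{z_0},\ (f,L)\in\cS,\ \chi\in\mathcal D\quad\Longrightarrow\quad(f+\chi,\,L+2|\ip f\chi|)\in\cS.
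\label{eq:add}
\end{equation}
Suppose $f_0\in E_{z_0}$ is orthogonal to $\mathcal D$. Along every segment, $f_s=T_{z(s)}f_0$ is then orthogonal to $\dot\varphi(s)$. By \eqref{eq:ode}, $f_s=f_0$. So $f_0$ vanishes on $U$, and $f_0=0$ because $f_0\in\cH_U$. Thus $\mathcal D$ has dense span in $E_{z_0}$.

\emph{Step 3: matching pursuit played backwards.} As $\cS$ is closed, we may assume that $u$ lies in the span of finitely many lines of $\mathcal D$. Put $r_0:=u$ and $r_j:=r_{j-1}-\chi_j$, where $\chi_j$ is the longest of the orthogonal projections of $r_{j-1}$ onto these lines. Then $\ip{r_j}{\chi_j}=0$. The unit sphere of the span is compact, so $\|r_j\|\le\rho^j\|u\|$ for some $\rho<1$. In particular $\sum_j\|\chi_j\|<\infty$.

Start from $0$ and add $\chi_J,\chi_{J-1},\dots,\chi_1$ by \eqref{eq:add}. Just before $\chi_j$ is added, the function is $r_j-r_J$. Hence
\[
\Big(u-r_J,\ 2\sum_{j\le J}|\ip{r_J}{\chi_j}|\Big)\in\cS.
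\]
Letting $J\to\infty$ gives $(u,0)\in\cS$.

\emph{Step 4: the length.} Let $\|u\|<1$ and take $R=R_N$. By Lemma~\ref{lem:moves}(i), the stream may end with $\tau(z_0)\in I$. By \eqref{eq:energy}, its length is $(\|u\|^2+o(1))N$, which is below $N$ for large $N$. Fill the remaining rounds with queries at $z_0$. By Lemma~\ref{lem:energy}(iii), this changes the state by $O(1)$. A diagonal argument covers $\|u\|=1$.

\emph{Step 5: Equation~\eqref{eq:sharp}.} By Lemma~\ref{lem:energy}(ii), every stream has a point $z$ with $|H_{N+1}(z)|\le b+2$. Therefore
\begin{equation}
|\ip w{H_{N+1}}|\le\|P_zw\|\,\big(R_N+2(b+1)\big)+\tfrac12(b+2)\|w\|_\infty.
\label{eq:upper}
\end{equation}
This gives the upper bound. For the lower bound, let $U$ be the interior of $\cZ$, so $\cH_U=\cH$ by continuity. For $z_0\in U$ with $P_{z_0}w\neq0$, the target $u=P_{z_0}w/\|P_{z_0}w\|$ has $\ip wu=\|P_{z_0}w\|$. Take the supremum over $z_0$.
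\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rbf}]
Here $\|1\|=\|k_h(\cdot,z)\|=1$. The marginal statement is \eqref{eq:sharp} with $w=1$.

For the local gap, \eqref{eq:upper} bounds every numerator by $(1-k_{\min}^2/2)^{1/2}R_N+O(1)$. Every denominator is at least $Nk_{\min}$. This gives the upper bound.

For the lower bound, fix a unit vector $z$. Let $U$ consist of the interior points of $\cZ$ at distance less than $r$ from $-z$, and put $\kappa_r:=\sup_Uk_h(\cdot,z)$. Functions in $\cH$ are real analytic, so only $0$ vanishes on $U$, and $\cH_U=\cH$. Apply Theorem~\ref{thm:states} to the normalization of $P_{z_0}k_h(\cdot,z)$, for any $z_0\in U$. The numerator at the anchor $z$ is at least $((1-\kappa_r^2/2)^{1/2}-o(1))R_N$, and the denominator is at most $N\kappa_r$. Finally, $\kappa_r\to k_{\min}$ as $r\to0$.
\end{proof}

\subsection{Proof of Reordering and Time Reversal}

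\begin{proof}[Proof of Lemma~\ref{lem:words}]
(i) Put $T:=\Phi\mu$, and let $G$ be the sum of $\epsilon_i\Phi(x_i)$ over the letters placed so far. The remaining letters satisfy
\[
\sum\epsilon_i(G-T)(x_i)=-\|T-G\|^2\le0.
\]
So one of them has $\operatorname{sign}(\epsilon_i)G(x_i)\le\operatorname{sign}(\epsilon_i)T(x_i)\le\sigma$. Place it next.

(ii) Put $G_0:=T$. While $\|G_j\|_\infty>\lambda$, choose $x_j$ with $|G_j(x_j)|=\lambda$. Let $\epsilon_j$ be the outcome with the sign of $G_j(x_j)$, and put $G_{j+1}:=G_j-\epsilon_j\Phi(x_j)$. Then $|G_{j+1}(x_j)|=|\lambda-2|\epsilon_j||\le\lambda$. Thus $\min|G_j|\le\lambda$ for all $j$, and $x_j$ exists by connectedness. Moreover,
\[
\|G_j\|^2-\|G_{j+1}\|^2=2|\epsilon_j|\lambda-2\epsilon_j^2\ge(2\lambda-2)|\epsilon_j|.
\]
The process therefore stops at some $G_J$, and its letters form a multiset $\nu$ with the stated bound on $|\nu|$. We have $T-\Phi\nu=G_J$. Order the letters from $J-1$ down to $0$. The sum preceding letter $j$ is $G_{j+1}-G_J$, whose absolute value at $x_j$ is at most $2\lambda$.

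(iii) We first center the threshold. Fix $x_0\in\cZ$ and put $s^*:=\frac23(b/2-\theta)$, so $|s^*|\le b/3$. Play outcomes with the sign of $s^*$ at $x_0$ for as long as their sum $s$ keeps $|s|\le|s^*|$. They are legal, because $\tau(x_0)$ moves from $\theta$ towards $\theta+2s^*\in[b/3,2b/3]$. At the end $|s-s^*|<1$. Since $0\le k\le1$, for every $x$,
\[
|\tau(x)-b/2|<\tfrac13|b/2-\theta|\,|2k(x,x_0)-1|+2\le b/6+2\le b/4.
\]
A $(b/4)$-playable ordering of $\mu$ is now legal. Every letter has $|\epsilon|\ge v$, so at most $N$ rounds have been used. Pad to length $N$ by Lemma~\ref{lem:energy}(ii) and (iii). Centering and padding contribute at most $(b/3+b/2+2)\|w\|_\infty\le b\|w\|_\infty$ to the weighted error.
\end{proof}

\subsection{Proof of the Two-Sided Law}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
If $vN\ge b+1$, Lemma~\ref{lem:energy}(i) gives $\|H_{N+1}\|\le(1+\sqrt2)R_N\le4vN$ and $\sum|\epsilon_n|\le6vN$. The upper bound follows from \eqref{eq:weak}.

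For the lower bound, assume $w\ne0$. Put $\beta:=1/14000$, $V:=\beta vN$, $R:=\sqrt\beta R_N$, and
\[
K:=\inf_{f\in\cH}\{V\|w-f\|_\infty+R\|f\|\}\ge\beta K_N(w).
\]
Take $C$ large enough that $V\ge b+1$. Then $R^2=2(b+1)V\le2V^2$. Since $\|f\|_\infty\le\sqrt2\|f\|$,
\begin{equation}
K\ge\sqrt{(b+1)V}\,\|w\|_\infty.
\label{eq:Klow}
\end{equation}

\emph{Step 1: a dual measure.} Norm the finitely supported measures by $X(\mu):=\max\{|\mu|/V,\|\Phi\mu\|/R\}$. The map $\mu\mapsto(\mu,\Phi\mu)$ embeds them isometrically in $\ell_1(\cZ)\times\cH$ with the corresponding maximum norm. By Hahn--Banach, the functional $\mu\mapsto\mu(w)$ extends to a pair $(r,f)\in\ell_\infty(\cZ)\times\cH$ of the same norm, namely $V\|r\|_\infty+R\|f\|$. Point masses show that $w=r+f$, so this norm is at least $K$. Hence some $\mu_0$ has $X(\mu_0)\le1$ and $\mu_0(w)\ge K/2$.

\emph{Step 2: rounding.} At each atom $x$ of $\mu_0$, let $\epsilon$ be the outcome with the sign of $\mu_0(\{x\})$. Round $\mu_0(\{x\})/\epsilon$ to a neighboring integer, without bias and independently across atoms. Take that many copies of $(x,\epsilon)$. The mass placed at $x$ has variance at most $|\mu_0(\{x\})|$. The resulting multiset $\mu$ therefore has
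\[
\E|\mu|^2\le V^2+V\le2V^2,\qquad\E\|\Phi\mu\|^2\le R^2+2V\le2R^2.
\]
So $\E X(\mu)^2\le4$, while $\E\mu(w)\ge K/2$. Some realization has $\mu(w)\ge K/4+KX(\mu)^2/16$. By \eqref{eq:weak}, also $\mu(w)\le KX(\mu)$. This realization satisfies
\begin{equation}
\mu(w)\ge K/4,\qquad X(\mu)\le16.
\label{eq:rounded}
\end{equation}

\emph{Step 3: a difference of two streams.} We claim that every multiset $\pi$ with $X(\pi)\le33$ and $\min|\Phi\pi|\le2$ satisfies
\begin{equation}
|\pi(w)|\le Q:=2W_N(w)+2b\|w\|_\infty.
\label{eq:pinned}
\end{equation}
Apply Lemma~\ref{lem:words}(ii) with $T=-\Phi\pi$ and $\lambda=b/8\ge3$. It gives a $(b/4)$-playable $\nu$ with $\|\Phi(\pi+\nu)\|_\infty\le b/8$ and
\[
|\nu|\le6\|T\|^2/b\le12.5\cdot33^2\,V.
\]
By Lemma~\ref{lem:words}(i), the union $\pi+\nu$ is $(b/4)$-playable as well. Also $|\pi|+|\nu|+b/3\le14000V=vN$. Lemma~\ref{lem:words}(iii) thus applies to both $\nu$ and $\pi+\nu$. Subtracting gives \eqref{eq:pinned}.

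\emph{Step 4: removing the condition on the minimum.} Choose $x_0,x_1$ with $k(x_0,x_1)=k_{\min}$, and put $p:=(1+k_{\min})/2<1$. Below, each prescribed mass is rounded towards zero to a whole number of letters of its sign. This changes it by less than one.

Masses $R$ at $x_0$ and $-pR$ at $x_1$ give a multiset $\pi$ with $|\Phi\pi(x_1)|\le2$ and $X(\pi)\le3$. By \eqref{eq:pinned},
\[
R\,|w(x_0)-pw(x_1)|\le Q+2\|w\|_\infty.
\]
The same holds with $x_0$ and $x_1$ exchanged. Eliminating $w(x_1)$ gives $(1-p)R|w(x_0)|\le Q+2\|w\|_\infty$.

Now add the mass $-\Phi\mu(x_0)/2$ at $x_0$ to the multiset in \eqref{eq:rounded}. Its absolute value is at most $12R$. The result $\pi$ has $X(\pi)\le33$ and $|\Phi\pi(x_0)|\le2$. Hence $K/4\le Q+12R|w(x_0)|$. Together,
\[
K\le C_1\big(W_N(w)+b\|w\|_\infty\big),
\]
where $C_1$ depends only on $\kappa_0$. By \eqref{eq:Klow}, $b\|w\|_\infty\le K\sqrt{b/V}$, which is at most $K/(2C_1)$ when $C$ is large. Thus $W_N(w)\ge\beta K_N(w)/(2C_1)$.
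\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
Equation~\eqref{eq:Klow} gives $K_N(w)=\Omega(\sqrt N)$. If $w\in\cH$, the choice $f=w$ gives $O(\sqrt N)$. Conversely, suppose $K_N(w)=O(\sqrt N)$ along a subsequence. Near-minimizers are then bounded in $\cH$ and converge uniformly to $w$, so a weak limit shows $w\in\cH$. Finally, $K_N(w)/N\to v\inf_f\|w-f\|_\infty$.
\end{proof}

\subsection{Proof of the Resolution Limit}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Each audit kernel $k'$ here lies between a positive constant and one. By Theorem~\ref{thm:K}, $N\Gamma_N(k')$ has the same order as $\sup_zK_N(k'(z,\cdot))$.

(i) Put $\zeta:=h^2/a^2-1>-1$. Then $k_a(z,x)=e^{-\|x\|_2^2/2h^2}F^z(x)$, where
\[
F^z(x):=\exp\Big(-\frac{\zeta\,x^\top x}{2h^2}+\frac{z^\top x}{a^2}-\frac{\|z\|_2^2}{2a^2}\Big).
\]
If $\zeta<1$, the integral in \eqref{eq:fock} is bounded uniformly in $z$. With Corollary~\ref{cor:sat}, this gives $\Theta(N^{-1/2})$. If $\zeta=1$, then by \eqref{eq:axis} the function $k_a(0,\cdot)-q$ has coefficients $((-1)^j-q)a_j$. These are not square summable for any $q$. So $k_a(0,\cdot)\notin\cH$, and Corollary~\ref{cor:sat} applies. Now let $\zeta>1$ and fix $\delta\in(0,1)$.

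\emph{Upper bound.} By \eqref{eq:fock}, $\|F^z(\cdot/\sqrt{\zeta+\delta})\|_*$ is bounded uniformly in $z$. Hence $\|F_n^z\|_*=O((\zeta+\delta)^{n/2})$. Truncate $F^z$ at degree $m=\lceil(1+\delta)L_N\rceil$. By \eqref{eq:homog}, the uniform error is $e^{O(m)}/\sqrt{m!}=o(N^{-1/2})$. The norm is $O((\zeta+\delta)^{m/2})$. So $K_N(k_a(z,\cdot))=O(\sqrt N(\zeta+\delta)^{m/2})$, uniformly in $z$.

\emph{Lower bound.} Take an even $m=(1-\delta)L_N+O(1)$ and the points $t_i=(i-m/2)/m$ on the first axis. Define a measure by
\[
\mu(f):=\frac{(mh)^m}{\sqrt{m!}}\sum_{i=0}^m(-1)^i\binom mi e^{t_i^2/2h^2}f(t_i).
\]
Then $|\mu|=m^{m/2}e^{O(m)}=o(\sqrt N)$. An $m$th difference with step $1/m$ equals $m^{-m}$ times the $m$th derivative at some point of $[-\frac12,\frac12]$. Hence $\mu(e_n)=0$ for $n<m$, and
\[
\mu(e_{m+j})^2\le\binom{m+j}j\frac{(2h)^{-2j}}{j!}\le e^{\sqrt m}\,\frac{y^j}{j!},\qquad y:=\frac{1+\sqrt m}{4h^2}.
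\]
The second step uses $\binom{m+j}j\le(1+m^{-1/2})^m(1+m^{1/2})^j$. Cauchy--Schwarz gives $\sum_j(y^j/j!)^{1/2}\le\sqrt2e^y$, so $\sum_n|\mu(e_n)|\le e^{O(\sqrt m)}$. By \eqref{eq:axis}, the same bound holds for $|\mu(1)|$. Therefore
\[
\|\Phi\mu\|^2=\mu(1)^2+\sum_n\mu(e_n)^2\le e^{O(\sqrt m)}.
\]
Let $G$ be standard normal. Since $F^0(t)=\E e^{\mathrm i\sqrt\zeta Gt/h}$ and $m$ is even,
\[
|\mu(k_a(0,\cdot))|=\frac{(mh)^m}{\sqrt{m!}}\,\E\Big(2\sin\frac{\sqrt\zeta\,G}{2mh}\Big)^m.
\]
The event $\sqrt m\le G\le\sqrt m+1$ has probability $e^{-m/2-O(\sqrt m)}$. On it, $\sin t\ge t(1-t^2/6)$ shows that the integrand is at least a constant times $(\sqrt{\zeta m}/(mh))^m$. Stirling's formula gives $|\mu(k_a(0,\cdot))|\ge\zeta^{m/2}e^{-O(\sqrt m)}$. By \eqref{eq:weak},
\[
K_N(k_a(0,\cdot))\ge\sqrt N\,\zeta^{m/2}e^{-O(\sqrt m)}.
\]
Letting $\delta\to0$ in both bounds proves (i).

(ii) \emph{Upper bound.} The functions $e^{\|x\|_2^2/2h^2}k'(z,x)$ are uniformly bounded and Lipschitz on $[-1,1]^d$. Jackson's theorem, applied in each coordinate, gives polynomials of total degree at most $m$ with error $O(1/m)$. They are bounded on the cube, so their Chebyshev expansions show that their monomial coefficients are at most $e^{O(m)}$. Their norms in \eqref{eq:fock} are thus at most $e^{O(m)}\sqrt{m!}$. With $m=\lfloor L_N/2\rfloor$, we get $K_N\le O(N/L_N)+N^{3/4+o(1)}$.

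\emph{Lower bound.} Put $w:=k'(0,\cdot)$, and let $f=q+e^{-\|x\|_2^2/2h^2}F$ attain $K_N(w)$ within a factor of two. Since $K_N(w)\le vN$, we have $\|f\|=O(\sqrt N)$. Restrict to the first axis, and truncate both $F$ and $e^{-t^2/2h^2}$ at degree $m=\lceil3L_N\rceil$. By \eqref{eq:homog}, $f$ is within $N^{-1+o(1)}$ of a polynomial of degree $2m$ on $[-1,1]$.

By Bernstein's theorem, polynomials of degree $n$ are at uniform distance $\Omega(1/n)$ from $|t|$ on $[-1,1]$. The same holds for $e^{-|t|/a}$. Indeed,
\[
|t|=\big(\cosh(t/a)-e^{-|t|/a}\big)\frac t{\sinh(t/a)},
\]
and the analytic functions $\cosh(t/a)$ and $t/\sinh(t/a)$ have degree-$n$ approximations with exponentially small error. Hence $\|w-f\|_\infty=\Omega(1/L_N)$ and $K_N(w)=\Omega(N/L_N)$.
\end{proof}

\subsection{Proof of the Finite-Feature Floor}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
Let $f$ be a best uniform approximation to $w$ in the finite-dimensional space $\cH$, and put $r:=w-f$. By Lemma~\ref{lem:energy}(i), every stream has $\sum|\epsilon_n|=2vN+O(\sqrt N)$ and $\sum\epsilon_nf(z_n)=O(\sqrt N)$. This gives the upper bound in \eqref{eq:floor}.

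Suppose $r\ne0$. Kolmogorov's criterion says that for every $u\in\cH$ there is an $x$ with $|r(x)|=\|r\|_\infty$ and $r(x)u(x)\le0$. In round $n$, apply it to $u=\tau_n-b/2$ and query $x$. If $r(x)>0$, a miss is legal. If $r(x)<0$, a cover is legal. Playing that outcome gives $\sum\epsilon_nr(z_n)=\|r\|_\infty\sum|\epsilon_n|$, which proves \eqref{eq:floor}.

The denominators in $\Gamma_N$ are at most $N$, so
\begin{equation}
\liminf_N\Gamma_N(k_h)\ge2v\sup_z\min_{f\in\cH}\|k_h(z,\cdot)-f\|_\infty.
\label{eq:width}
\end{equation}
The right side is positive because the RBF sections span an infinite-dimensional space.

For the bound on $D$, fix an integer $\ell>2/\delta$ and put $p:=\lfloor d/\ell\rfloor$. Let $\mathcal X$ consist of the unit vectors $x=(y_1,\dots,y_\ell,0)/\sqrt\ell$ with $y_j\in\{\pm p^{-1/2}\}^p$. For uniform signs $s\in\{\pm1\}^\ell$, let $x^s$ have blocks $s_jy_j$. Then, for $x,x'\in\mathcal X$,
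\[
\E_s\Big[k_h(x^s,x')\prod_js_j\Big]=e^{-1/h^2}\prod_j\sinh\frac{y_j^\top y_j'}{\ell h^2}.
\]
Divide this matrix by its diagonal value $\vartheta:=e^{-1/h^2}\sinh^\ell(1/(\ell h^2))$. The result $M$ has unit diagonal. Convexity of $\sinh$ on $[0,\infty)$ gives $|M_{xx'}|\le\prod_j|y_j^\top y_j'|$.

Suppose the left side of \eqref{eq:width} is at most $\gamma$. Replace each $k_h(x^s,\cdot)$ by its best approximation in $\cH$. This gives a matrix $A$ of rank at most $D+1$ that is entrywise within $\varepsilon:=\gamma/(2v\vartheta)$ of $M$. Put $n:=\lfloor p\varepsilon^{2/\ell}\rfloor$. For small $\gamma_0$, the condition $d\ge\gamma^{-\delta}$ gives $n\ge1$.

For independent uniform $x,x'$, the numbers $y_j^\top y_j'$ are independent averages of $p$ random signs. Their $2n$th moments are at most $(2n-1)!!/p^n\le(n/p)^n$. Minkowski's inequality gives
\[
\big(\E A_{xx'}^{2n}\big)^{1/2n}\le(n/p)^{\ell/2}+\varepsilon\le2\varepsilon.
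\]
The entrywise power $A^{\circ n}$ has rank at most $\binom{D+n}n\le(e(D+n)/n)^n$. Every nonzero square matrix $Y$ has rank at least $(\operatorname{tr}Y)^2/\|Y\|_F^2$. For $Y=A^{\circ n}$ this yields
\[
\frac{e(D+n)}n\ge\frac{(1-\varepsilon)^2}{4\varepsilon^2}.
\]
For small $\gamma_0$ we conclude that $D\ge n/(20\varepsilon^2)\ge c\,d\,\gamma^{-2+2/\ell}\ge c\,d\,\gamma^{-2+\delta}$.
\end{proof}

\end{document}
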